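\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of reusing a permutation in the\\
stochastic primal dual fixed point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic primal dual fixed point method (SPDFP) of Zhu and Zhang has
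mean-square error $\mathcal O(\gamma_N)$ after $N$ steps of size
$\gamma_k\sim ck^{-\alpha}$ when the $n$ batches are drawn independently.
We determine how much of this survives when the batches are visited in epochs.
We assume smooth, $\nu$-strongly convex losses with bounded gradient noise and
start at a saddle point. With $\tau=1/(\nu\gamma_N)$, we take the worst case at
a given horizon satisfying $200n\le\tau\le N$, over problems that meet the rank
and burn-in condition $\kappa:=1/(\lambda\rho_{\min}(BB^T))\le\tau$.
If each random permutation is used for $r$ epochs, the worst-case error is
$\Theta(\min\{r,n,\tau/n\})$ times that of independent sampling. In particular,
the rate of shuffling once, uniformly over these $n$, is $N^{-\alpha/2}$ rather
than $N^{-\alpha}$. For the cyclic order and losses of bounded condition number,
the factor is $\Theta(\min\{n+\kappa,n^2\})$. For $\alpha=1$ and $\nu c\ge2$ no
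rank condition is needed. The worst-case errors after $K$ epochs are then of order
$1/(nK)$ for reshuffling, $1/(n+K)$ for shuffling once and $n/(n+K)$ for the
cyclic order, and generalized lasso problems in two variables attain them.
The lower bounds come from a resonance between the dual variable and the epochs.
\end{abstract}

\section{Introduction.}
We study how the order of the data affects the stochastic primal dual fixed
point method (SPDFP) of Zhu and Zhang \cite{ZZ}. The method solves
\begin{equation}\label{pb}
\min_{x\in\R^d}\ f_1(Bx)+f_2(x),\qquad f_2(x)=\frac1n\sum_{i=1}^n\phi_i(x),
\end{equation}
where $f_1$ is proper, convex and lower semicontinuous and $B$ is a matrix.
SPDFP splits the data once into disjoint batches. Throughout, $n$ is the number
of batches and $\phi_i$ is the loss of batch $i$, including any $\ell_2$ term.
The standard example is the generalized lasso, in which $f_1$ is a multiple of
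the $\ell_1$ norm.

\subsection{Motivation.}
Suppose that $f_2$ is $\nu$-strongly convex, $B$ has full row rank and the
batches are drawn independently. For steps $\gamma_k=c/k^\alpha$, the
mean-square error of SPDFP is then $\mathcal O(k^{-\alpha})$
\cite[Section 4]{ZZ} (with $\nu c>1$ if $\alpha=1$). The leading term involves
neither $n$ nor the conditioning of $B$, which only determines a burn-in time.

In practice one usually runs through the batches in epochs. For stochastic
gradient descent (SGD) on smooth strongly convex sums this improves the rate,
and a single random permutation serves as well in the worst case as a new one
in each epoch. It is natural to try to improve the bound of \cite{ZZ} in the
same way. We show that this fails, and that reusing a permutation can lose a
factor as large as $n$.

The cause is the device that lets SPDFP avoid a subproblem: its dual variable
is carried from one iteration to the next, with a step $\lambda/\gamma_k$.
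Take $B=1$, let $f_1$ be the indicator function of $\{0\}$, and neglect a damping
term of order $\gamma_k$. The dual variable responds to the gradient noise
$\xi_k$ according to
\[
v_{k+1}-2(1-\lambda)v_k+(1-\lambda)v_{k-1}=\lambda\xi_k .
\]
This is an oscillator of frequency about $\sqrt\lambda$, and the frequency does
not move as $\gamma_k\to0$. A repeated permutation can drive it at resonance.
The resulting primal oscillation is still only of order $\gamma_k$. However, a
thin wedge constraint turns it into a drift in a second, noise-free coordinate,
and this drift is of order $\sqrt{\gamma_k}$.

\subsection{Recent work.}
The deterministic iteration is due to Chen, Huang and Zhang \cite{PDFP} and, for
quadratic $f_2$, to Loris and Verhoeven \cite{LV}.

If $f_1=0$, the effect of the order is well understood. For smooth strongly
convex losses and a large number $K$ of epochs, the worst-case error of SGD is,
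up to logarithms, $1/(nK^2)$ for both reshuffling and shuffling once, and $1/K^2$
for a cyclic order \cite{NJN,SS,RGP,MKR20}. See \cite{CLY,Li,Liu} for refinements.

If $f_1\ne0$ and the proximal map of $f_1\circ B$ is available, one can apply it
at every step or once per epoch. For the first choice, the classical bounds for
incremental methods lose a factor $n$ in cyclic order \cite{NB,Ber}. Nagaraj,
Jain and Netrapalli \cite{NJN} show that projected SGD with reshuffling matches
independent sampling up to logarithms, and we borrow their argument of exchanging
two entries of the permutation. Mishchenko, Khaled and Richt\'arik \cite{MKR21}
observe that a proximal step in every iteration spoils the cancellation of the
noise over an epoch. They analyze the second choice and obtain the same
guarantees for reshuffling and for shuffling once.

Among primal dual methods, exact diffusion has been analyzed for consensus
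constraints with a new permutation in every epoch \cite{HZP}. Parametric
resonance has been identified as a source of instability for SGD with momentum
\cite{Ban} and for primal dual learning \cite{Bae}. The resonance studied here
is forced, and the iteration remains stable. We are not aware of earlier lower
bounds for SPDFP with shuffled data.

In this paper we prove upper and lower bounds for SPDFP when each permutation is
used for $r$ epochs, and for the cyclic order. They hold for smooth strongly
convex losses with bounded gradient noise, in the range of parameters
\eqref{range}. Table~\ref{tab1} shows the case $\alpha=1$. For $K\le n$, the
worst-case error after shuffling once stays of order $1/n$, which is the
accuracy of a single epoch of independent sampling. As usual in worst-case
analysis, the hard problem depends on $n$, $r$ and the horizon. It does not
depend on the permutations that are drawn.

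\begin{table}[ht]
\centering\small
\caption{Worst-case error after $K$ epochs, with problem constants suppressed.
The first row holds for large $K$, up to logarithms. The last two rows are proved
below for $\alpha=1$, under Assumptions~\ref{as1} and~\ref{as2} and
condition~\eqref{range}.}\label{tab1}
\medskip
\begin{tabular}{lcccc}
\hline\hline
Method & independent & reshuffling & shuffling once & cyclic\\
\hline
SGD, $f_1=0$ & $1/(nK)$ & $1/(nK^2)$ & $1/(nK^2)$ & $1/K^2$\\
SPDFP \cite{ZZ} & $\mathcal O(1/(nK))$ & -- & -- & --\\
\hline
Exact proximal steps & $1/(nK)$ & $1/(nK)$ & $\mathcal O(1/(\sqrt nK))$ & $1/K$\\
SPDFP & $1/(nK)$ & $1/(nK)$ & $1/(n+K)$ & $n/(n+K)$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization of this paper.}
Section~2 fixes the assumptions. Section~3 describes the method, the sampling
rules and the worst-case error. The upper bounds are in Section~4. Section~5
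constructs the examples and states the sharp rates. Two lemmas are proved in the
Appendix.

\section{Preliminaries.}
Norms are Euclidean, and $\Prox_f(y)$ is the minimizer of
$f(x)+\frac12\norm{x-y}^2$. We write $\rho_{\min}$ and $\rho_{\max}$ for the
extreme eigenvalues of $BB^T$. Unless stated otherwise, $a\lesssim b$ means
$a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means
$a\lesssim b\lesssim a$. Numbers $L\ge\nu>0$ and $\sigma>0$ are fixed.

\begin{assumption}\label{as1}
Each $\phi_i$ is $\nu$-strongly convex with $L$-Lipschitz gradient, and
$\norm{\nabla\phi_i(x)-\nabla f_2(x)}\le\sigma$ for all $i$ and $x$. There is a
saddle point $(x^*,v^*)$, that is, $v^*\in\partial f_1(Bx^*)$ and
$\nabla f_2(x^*)+B^Tv^*=0$.
\end{assumption}

This covers the $\ell_2$-regularized graph-guided logistic regression of \cite{ZZ}.

\begin{assumption}\label{as2}
The steps are $\gamma_k=c/(k+s)^\alpha$ for $k\ge0$, where $c,s>0$,
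$\alpha\in(0,1]$ and $2/(\nu s)\le\gamma_0\le1/L$.
\end{assumption}

This is the schedule of \cite{ZZ} with an initial segment removed. The
inequalities hold for all large $s$ if $\alpha<1$, and also if $\alpha=1$ and
$\nu c\ge2$.

\begin{lemma}\label{lmstep}
Let $\delta_k=\nu\gamma_{k-1}+1-\gamma_{k-1}/\gamma_k$. For $k\ge1$,
\[
\frac{\nu\gamma_{k-1}}2\le\delta_k\le\nu\gamma_{k-1}\le1,\qquad
\frac1{\nu\gamma_k}-\frac1{\nu\gamma_{k-1}}\le\frac12,\qquad
|\delta_{k+1}-\delta_k|\le\frac{(\nu\gamma_{k-1})^2}2 .
\]
\end{lemma}
\begin{proof}
Put $\eta(t)=\nu ct^{-\alpha}$ and $\delta(t)=\eta(t)+1-(1+1/t)^\alpha$, so that
$\delta_k=\delta(k-1+s)$. For $t\ge s$ we have $t\eta(t)\ge s\eta(s)\ge2$. Hence
$0\le(1+1/t)^\alpha-1\le1/t\le\eta(t)/2$, which gives the first two claims.
The derivative $\delta'(t)$ is the difference of two nonnegative terms, bounded
by $1/t^2$ and by $\eta(t)/t$. Thus $|\delta'(t)|\le\eta(t)^2/2$.
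\end{proof}

The next lemma is standard; see \cite{BC}.

\begin{lemma}\label{lmconv}
Let $f$ be $\delta$-strongly convex with $L_0$-Lipschitz gradient, where
$L_0\le1$. Then $I-\nabla f$ is $(1-\delta)$-Lipschitz, and
\[
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge
\max\big\{\delta\norm{x-y}^2,\ L_0^{-1}\norm{\nabla f(x)-\nabla f(y)}^2\big\}.
\]
\end{lemma}

\section{Algorithms.}
Let $\lambda>0$ satisfy $\lambda\rho_{\max}\le1$, and put
$M=I-\lambda BB^T\succeq0$.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Algorithm 1: SPDFP \cite{ZZ} with a given index sequence $(i_k)$}\\[4pt]
Step 1: Choose $x_1$ and $v_1$.\\
Step 2: For $k=1,\dots,N$ compute
\begin{align*}
x_{k+\frac12}&=x_k-\gamma_k\nabla\phi_{i_k}(x_k),\\
v_{k+1}&=\tfrac{\lambda}{\gamma_k}\big(I-\Prox_{\frac{\gamma_k}{\lambda}f_1}\big)
\big(Bx_{k+\frac12}+\tfrac{\gamma_k}{\lambda}Mv_k\big),\\
x_{k+1}&=x_{k+\frac12}-\gamma_kB^Tv_{k+1}.
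\end{align*}
\end{minipage}}
\end{center}

\begin{lemma}\label{lmchar}
The pair $(x_{k+1},v_{k+1})$ is the unique solution of
\begin{equation}\label{char}
\begin{gathered}
x_{k+1}=x_k-\gamma_k\big(\nabla\phi_{i_k}(x_k)+B^Tv_{k+1}\big),\\
v_{k+1}\in\partial f_1(y_k),\qquad
y_k:=Bx_{k+1}-\tfrac{\gamma_k}{\lambda}M(v_{k+1}-v_k).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$, the equation $tv=(I-\Prox_{tf_1})(w)$ is equivalent to
$v\in\partial f_1(w-tv)$. Apply this with $t=\gamma_k/\lambda$ and substitute
$x_{k+\frac12}=x_{k+1}+\gamma_kB^Tv_{k+1}$.
\end{proof}

An \emph{epoch} is a set of iterations $\{en+1,\dots,en+n\}$ with integer
$e\ge0$. It \emph{uses} the permutation $\Pi$ if $i_{en+j}=\Pi(j)$ for
$1\le j\le n$. We compare three sampling rules.
\begin{itemize}
\item \emph{Independent sampling.} The $i_k$ are independent and uniform.
\item \emph{Reshuffling every $r$ epochs}, with $r\in\{1,2,\dots,\infty\}$.
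Successive groups of $r$ epochs use independent uniform permutations, one per
group. Random reshuffling is $r=1$, and shuffling once is $r=\infty$.
\item \emph{Cyclic order.} Every epoch uses the identity.
\end{itemize}

Fix the horizon $N$ and put $\tau=1/(\nu\gamma_N)$.

\begin{definition}
For $\kappa\ge1$, let $\mathcal P(\kappa)$ consist of the problems \eqref{pb}
that satisfy Assumption~\ref{as1}, in any dimension, together with a parameter
$\lambda$ such that $1/\kappa\le\lambda\rho_{\min}\le\lambda\rho_{\max}\le1$.
The \emph{normalized worst-case error} of a sampling rule is
\[
\Err(\kappa)=\frac{\nu}{\sigma^2\gamma_N}\,
\sup_{\mathcal P(\kappa)}\E\norm{x_{N+1}-x^*}^2,
\qquad\text{where }(x_1,v_1)=(x^*,v^*).
\]
For the three rules we write $\Err_{\rm iid}$, $\Err_r$ and $\Err_{\rm cyc}$.
\end{definition}

The effect of another starting point is bounded in Remark~\ref{rkstart}. The
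class $\mathcal P(1)$ contains the method with exact proximal steps: take
$f_1\circ B$ as the regularizer, the identity as the matrix, and $\lambda=1$.
From now on Assumptions~\ref{as1} and~\ref{as2} are in force, and
\begin{equation}\label{range}
n\ge2,\qquad 200n\le\tau\le N,\qquad 1\le\kappa\le\tau .
\end{equation}
By Lemma~\ref{lmstep}, $\tau\le(N+s)/2$. For fixed $n\ge2$ and $\kappa\ge1$,
condition \eqref{range} therefore holds for all large $N$. The inequality
$\kappa\le\tau$ gives $\nu\gamma_N\le\lambda\rho_{\min}$, which is the burn-in
condition on $B$ in \cite{ZZ}.

\section{Convergence analysis.}
We first bound the error by the correlation between the noise and the iterates,
and then estimate this correlation in three ways. Consider a problem in
$\mathcal P(\kappa)$, started at $(x^*,v^*)$. Put
$\zeta_i=\nabla f_2(x^*)-\nabla\phi_i(x^*)$, so that $\sum_i\zeta_i=0$ and
$\norm{\zeta_i}\le\sigma$. Define
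\begin{gather*}
Y_k=\frac{x_k-x^*}{\gamma_{k-1}},\qquad
u_k=(M/\lambda)^{1/2}(v_k-v^*),\qquad
g_k=B^T(v_{k+1}-v^*),\qquad \xi_k=\zeta_{i_k},\\
d_k=\nabla\phi_{i_k}(x^*+\gamma_{k-1}Y_k)-\nabla\phi_{i_k}(x^*)
-\Big(\frac{\gamma_{k-1}}{\gamma_k}-1\Big)Y_k .
\end{gather*}
Then $Y_1=0$, $u_1=0$, and the first line of \eqref{char} becomes
\begin{equation}\label{rec}
Y_{k+1}=Y_k-d_k+\xi_k-g_k .
\end{equation}
By \eqref{char} and the monotonicity of $\partial f_1$,
\begin{equation}\label{Gam}
\Gamma_k:=\gamma_k^{-1}\ip{v_{k+1}-v^*}{y_k-Bx^*}
=\ip{g_k}{Y_{k+1}}-\ip{u_{k+1}}{u_{k+1}-u_k}\ge0 .
\end{equation}
The map $Y_k\mapsto d_k$ vanishes at $0$. It is the gradient of a
$\delta_k$-strongly convex function, and its Lipschitz constant is at most
$L\gamma_{k-1}\le1$. Lemmas~\ref{lmstep} and~\ref{lmconv} give, for $k\le N$,
\begin{equation}\label{Del}
\Delta_k:=\ip{d_k}{Y_k}\ge\frac{\nu\gamma_{k-1}}2\norm{Y_k}^2
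\ge\frac{\norm{Y_k}^2}{2\tau},\qquad
\Delta_k\ge\frac{\norm{d_k}^2}{L\gamma_{k-1}}\ge\norm{d_k}^2 .
\end{equation}
The rank condition gives
\begin{equation}\label{rank}
\norm{u_{k+1}}^2\le\lambda^{-1}\norm{v_{k+1}-v^*}^2\le\kappa\norm{g_k}^2 .
\end{equation}

Let $\theta=1-1/(8\tau)$, and write $S(a_k)=\sum_{k=1}^N\theta^{N-k}a_k$ for a
sequence $(a_k)$. Then $S(1)\le8\tau$, and
\begin{equation}\label{shift}
S(a_{k-1})\le\theta^{-1}S(a_k)\le2S(a_k)
\qquad\text{if all $a_k\ge0$ and $a_0=0$.}
\end{equation}
The two quantities that we compare are
\[
\Dis=\norm{Y_{N+1}}^2+S\big(\Gamma_k+\Delta_k+\norm{g_k}^2\big),
\qquad \mathcal I=S\big(\ip{\xi_k}{Y_k}\big).
\]
We have $\norm{x_{N+1}-x^*}^2\le\gamma_N^2\Dis$ and $\gamma_N^2\tau=\gamma_N/\nu$.
Hence a bound $\E\Dis\le C\sigma^2\tau$ on $\mathcal P(\kappa)$ implies
$\Err(\kappa)\le C$. All expectations are finite, because there are finitely many
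index sequences.

The next two lemmas are pathwise versions of the basic estimate in
\cite[Section 4]{ZZ}.

\begin{lemma}\label{lmenergy}
For every index sequence, $\Dis\le8\mathcal I+12\sigma^2S(1)$ and
$\norm{Y_{N+1}}\le N\sigma$. If $\theta$ is replaced by $1$, both bounds hold
with no condition on $\rho_{\min}$.
\end{lemma}
\begin{proof}
The proof is given in Section~\ref{apA}.
\end{proof}

\begin{lemma}\label{lmstab}
Consider two runs on the same problem, with any starting points and with index
sequences $(i_k)$ and $(i_k')$. Let
$W_k=\big(\gamma_{k-1}^{-2}\norm{x_k-x_k'}^2+\lambda^{-1}\norm{v_k-v_k'}^2\big)^{1/2}$.
Then
\[
W_{k+1}\le\theta W_k+2\sigma\,\mathbf 1\{i_k\ne i_k'\},\qquad 1\le k\le N .
\]
If $\theta$ is replaced by $1$, this holds with no condition on $\rho_{\min}$.
\end{lemma}
\begin{proof}
The proof is given in Section~\ref{apB}.
\end{proof}

\begin{remark}\label{rkstart}
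By Lemma~\ref{lmstab}, a change of starting point moves $x_{N+1}$ by at most
$\gamma_NW_1$ on every path. In comparison, the worst-case root-mean-square
errors below are at least of order $\sqrt{\gamma_N}$.
\end{remark}

\subsection{Random permutations.}
The bound on $\Err_{\rm iid}$ below is the rate of \cite{ZZ} in our
normalization. The bound on $\Err_r$ uses the exchange argument of \cite{NJN}.

\begin{theorem}\label{thmswap}
Under \eqref{range}, $\Err_{\rm iid}(\kappa)\lesssim1$ and
$\Err_r(\kappa)\lesssim\min\{r,\tau/n\}$.
\end{theorem}
\begin{proof}
For independent sampling $\E\mathcal I=0$, and Lemma~\ref{lmenergy} applies.

For reshuffling, fix $k$. Let $j$ be its position in its epoch, and let $\Pi$ be
the permutation of its group. Draw $j'$ uniformly from $\{1,\dots,n\}$,
independently of everything else. Define a primed run by exchanging the entries
$\Pi(j)$ and $\Pi(j')$ throughout this group. The two runs have the same law.
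Moreover $\xi_k'=\zeta_{\Pi(j')}$, so averaging over $j'$ gives
$\E\ip{\xi_k'}{Y_k}=0$. Therefore
\[
\E\ip{\xi_k}{Y_k}=\E\ip{\xi_k'}{Y_k'-Y_k}\le\sigma\,\E W_k .
\]
The index sequences differ only on two arithmetic progressions of step $n$, each
with at most $r$ terms. By Lemma~\ref{lmstab},
\[
W_k\le4\sigma\min\Big\{r,\sum_{e\ge0,\ en<N}\theta^{en}\Big\}
\le4\sigma\min\{r,\,1+S(1)/n\}.
\]
Lemma~\ref{lmenergy} now gives
\begin{equation}\label{ubswap}
\E\Dis\lesssim\sigma^2S(1)\min\{r,\,1+S(1)/n\}.
\end{equation}
The claim follows from $S(1)\le8\tau$ and $\tau\ge n$.
\end{proof}

\subsection{Bounded partial sums.}
Let $P_k=\xi_1+\dots+\xi_k$. If every epoch uses a permutation, complete epochs
contribute nothing to $P_k$, so $\norm{P_k}\le n\sigma$. If the permutations are
uniform, then $\E\ip{\zeta_{\Pi(j)}}{\zeta_{\Pi(j')}}\le0$ for $j\ne j'$, so
$\E\norm{P_k}^2\le n\sigma^2$.

\begin{theorem}\label{thmsum}
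Assume \eqref{range} and let $1\le h\le\tau$. If
$\E\norm{P_k}^2\le h^2\sigma^2$ for all $k\le N$, then
$\E\Dis\lesssim\sigma^2\tau\min\{h^2,\ hL/\nu+\kappa\}$. In particular,
\[
\Err_r(\kappa)\lesssim\min\{n,\ \sqrt n\,L/\nu+\kappa\},\qquad
\Err_{\rm cyc}(\kappa)\lesssim\min\{n^2,\ nL/\nu+\kappa\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the bound $h^2$.} Let $R_0=0$ and
\[
R_k=\sum_{j=1}^k\theta^{k-j}\xi_j=P_k-(1-\theta)\sum_{j=1}^{k-1}\theta^{k-1-j}P_j .
\]
The second expression shows that $\E\norm{R_k}^2\le4h^2\sigma^2$. Since
$\xi_k=R_k-\theta R_{k-1}$, every sequence $(U_k)$ satisfies
\begin{equation}\label{parts}
S\big(\ip{\xi_k}{U_k}\big)=\ip{R_N}{U_{N+1}}-S\big(\ip{R_k}{U_{k+1}-U_k}\big).
\end{equation}
By \eqref{rec} and \eqref{Del},
$\norm{Y_{N+1}}^2+S(\norm{Y_{k+1}-Y_k}^2)\le3\Dis+3\sigma^2S(1)$.
Taking $U_k=Y_k$ in \eqref{parts} and using the Cauchy--Schwarz inequality, we get
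\[
\E\mathcal I\lesssim h\sigma S(1)^{1/2}\big(\E\Dis+\sigma^2S(1)\big)^{1/2}.
\]
Together with Lemma~\ref{lmenergy}, this yields
\begin{equation}\label{ubh}
\E\Dis\lesssim h^2\sigma^2S(1).
\end{equation}

\emph{Step 2: comparison with earlier iterates.} We claim that for
$1\le j\le k\le N$,
\begin{equation}\label{three}
\ip{g_k}{Y_{j+1}}-\ip{u_{k+1}}{u_{j+1}-u_j}\le\Gamma_k+\Gamma_j,\qquad
\ip{d_k}{Y_j}\le\Delta_k+\frac{L}{2\nu}\Delta_j .
\end{equation}
The first is the three-point property of subdifferentials used by Br\'ezis and
Haraux \cite{BH}. To check it, let
$\varphi(y)=f_1(y)-f_1(Bx^*)-\ip{v^*}{y-Bx^*}\ge0$. The subgradient inequalities
at $y_k$ and at $y_j$ give
\[
\ip{v_{k+1}-v^*}{y_j-y_k}\le\varphi(y_j)-\varphi(y_k)\le\varphi(y_j)\le\gamma_j\Gamma_j .
\]
Add $\gamma_k\Gamma_k$, divide by $\gamma_j\ge\gamma_k$, and insert the definition
of $y_j$. The second inequality follows from \eqref{Del} and
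$\ip{d_k}{Y_j}\le\norm{d_k}^2/(L\gamma_{k-1})+L\gamma_{k-1}\norm{Y_j}^2/4$.

\emph{Step 3: distance from a moving average.} Let $\beta=1/h$. For any sequence
put $\bar a_0=0$ and $\bar a_k=(1-\beta)\bar a_{k-1}+\beta a_k$. The weights of
this average sum to at most $1$. Since $1-\theta\le\beta/8$, inequality
\eqref{shift} shows that for $a_k\ge0$ with $a_0=0$,
\begin{equation}\label{ema}
S\big(a_k-(1-\beta)a_{k-1}\big)\ge\frac\beta2S(a_k),\qquad
S(\bar a_k)\le2S(a_k).
\end{equation}
The second inequality is the first one applied to $\bar a_k$. Averaging
\eqref{three} over $j$, and using $Y_1=0$ and $u_1=0$, we obtain
\begin{equation}\label{threeav}
\ip{g_k}{\bar Y_k}\le\Gamma_k+\bar\Gamma_{k-1}+\beta\ip{u_{k+1}}{u_k-\bar u_{k-1}},
\qquad
\ip{d_k}{\bar Y_k}\le\Delta_k+\frac L{2\nu}\bar\Delta_k .
\end{equation}
Let $Z_k=Y_{k+1}-\bar Y_k$. Then $Z_0=0$, $Y_k-\bar Y_k=(1-\beta)Z_{k-1}$ and
$\bar Y_{k+1}-\bar Y_k=\beta Z_k$. By \eqref{rec},
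\[
\norm{Z_k}^2\le\norm{Y_k-\bar Y_k-d_k}^2+2\ip{\xi_k-g_k}{Z_k}.
\]
By \eqref{threeav}, \eqref{Del} and \eqref{Gam},
\begin{align*}
\norm{Y_k-\bar Y_k-d_k}^2&\le(1-\beta)\norm{Z_{k-1}}^2+\tfrac L\nu\bar\Delta_k+\Delta_k,\\
-2\ip{g_k}{Z_k}&\le2\bar\Gamma_{k-1}+2\beta\ip{u_{k+1}}{u_k-\bar u_{k-1}}
-\norm{u_{k+1}}^2+\norm{u_k}^2 .
\end{align*}
Hence $F_k=\norm{Z_k}^2+\norm{u_{k+1}}^2$ satisfies $F_0=0$ and
\[
F_k-(1-\beta)F_{k-1}\le2\sigma\norm{Z_k}+2\bar\Gamma_{k-1}+\Delta_k
+\tfrac L\nu\bar\Delta_k
+\beta\big(2\norm{u_{k+1}}^2+2\norm{u_k}^2+\norm{\bar u_{k-1}}^2\big).
\]
We apply $S$. The left side is at least $\frac\beta2S(\norm{Z_k}^2)$ by
\eqref{ema}. On the right,
$2\sigma\norm{Z_k}\le\frac\beta4\norm{Z_k}^2+4\sigma^2/\beta$. The other terms
contribute at most a constant times $(L/\nu+\beta\kappa)\Dis$, by \eqref{rank},
\eqref{shift}, \eqref{ema} and Jensen's inequality. With
$\Omega=hL/\nu+\kappa\ge h$, we conclude that
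\begin{equation}\label{Zb}
S(\norm{Z_k}^2)\lesssim h^2\sigma^2\tau+\Omega\Dis .
\end{equation}

\emph{Step 4: the bound $\Omega$.} Split $Y_k=(1-\beta)Z_{k-1}+\bar Y_k$ and use
\eqref{parts} with $U_k=\bar Y_k$:
\[
\mathcal I=(1-\beta)S\big(\ip{\xi_k}{Z_{k-1}}\big)
-\beta S\big(\ip{R_k}{Z_k}\big)+\ip{R_N}{\bar Y_{N+1}} .
\]
Jensen's inequality, $1-\beta\le\theta$ and \eqref{Del} give
$\norm{\bar Y_{N+1}}^2\le\beta\big(\norm{Y_{N+1}}^2+S(\norm{Y_k}^2)\big)\le2\beta\tau\Dis$.
By the Cauchy--Schwarz inequality and \eqref{Zb},
\[
\E\mathcal I\lesssim\sigma\big(\tau\,\E S(\norm{Z_k}^2)\big)^{1/2}
+\sigma(h\tau\,\E\Dis)^{1/2}
\lesssim h\sigma^2\tau+\sigma(\Omega\tau\,\E\Dis)^{1/2}.
\]
Lemma~\ref{lmenergy} now gives $\E\Dis\lesssim\Omega\sigma^2\tau$. The two special
cases are $h=\sqrt n$ and $h=n$.
\end{proof}

\section{Worst-case examples.}
All lower bounds come from one family of problems in the plane.

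\subsection{A wedge constraint.}
Choose parameters
\[
0\le\mu\le\tau-1,\qquad \tau^{-1/2}\le\varepsilon\le b\le1,
\]
and real numbers $\zeta_1,\dots,\zeta_n\in[-\sigma,\sigma]$ with sum zero. For
$x=(x^{(1)},x^{(2)})$ let
\begin{equation}\label{ex}
\begin{gathered}
\phi_i(x)=\frac\nu2\norm{x}^2-\zeta_ix^{(1)},\qquad
B=\mathrm{diag}(1,b),\qquad \lambda=\frac1{1+\mu},\\
f_1=\text{the indicator function of the cone }
\mathcal C=\{y:\ |y^{(1)}|\le(\varepsilon/b)\,y^{(2)}\}.
\end{gathered}
\end{equation}
The feasible set is the wedge $|x^{(1)}|\le\varepsilon x^{(2)}$.
Assumption~\ref{as1} holds with $x^*=v^*=0$, and we start there. The noise acts
on the first coordinate only, so in this section $\zeta_i$ and
$\xi_k=\zeta_{i_k}$ are scalars. For $b=1$ the problem belongs to
$\mathcal P(1+\mu)$. The choice $b=\varepsilon$ is used in Section~\ref{seclasso}.

Let $H=\lfloor\tau/8\rfloor$ and $J=\{N-2H+3,\dots,N-H\}$. Since $\tau\ge400$, we
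have $H\ge|J|\ge\tau/10$. For a sequence $\psi$ write
$(D\psi)_k=\psi_k-\psi_{k+1}$. The following lemma shows that the last iterate
records any component of the noise that nearly solves the oscillator equation
$\psi+\mu D^2\psi=0$.

\begin{lemma}\label{lmwedge}
Let $1/\tau\le A\le A'\le\tau A$, and take $\varepsilon=\sqrt{A'/(\tau A)}$ in
\eqref{ex}. Let $\psi:\mathbb Z\to\mathbb C$ vanish outside $J$ and satisfy
\[
|\psi_k|\le1,\qquad|(D\psi)_k|\le A,\qquad|\psi_k+\mu(D^2\psi)_k|\le A'
\qquad\text{for all }k .
\]
Then, for every index sequence,
\[
\norm{x_{N+1}}\ge\frac{\gamma_N}{73\sqrt{\tau AA'}}\,\Big|\sum_{k\in J}\psi_k\xi_k\Big| .
\]
\end{lemma}
\begin{proof}
Write $Y_k=(w_k,t_k)$ and $B^Tv_k=(p_k,-q_k)$. Here $d_k=\delta_kY_k$, so
\eqref{rec} reads
\begin{equation}\label{wt}
w_{k+1}=(1-\delta_k)w_k+\xi_k-p_{k+1},\qquad t_{k+1}=(1-\delta_k)t_k+q_{k+1}.
\end{equation}
By \eqref{char}, $v_{k+1}$ lies in the polar cone of $\mathcal C$, and
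$y_k\in\mathcal C$. Put $e_k=w_{k+1}-\mu(p_{k+1}-p_k)$ and
$\mu'=(1+\mu)/b^2-1\in[0,\tau^2]$. Since
$M/\lambda=\mathrm{diag}(\mu,1+\mu-b^2)$, these two facts say that
\begin{equation}\label{cone}
q_{k+1}\ge\varepsilon|p_{k+1}|,\qquad
|e_k|\le\varepsilon\big(t_{k+1}+\mu'(q_{k+1}-q_k)\big).
\end{equation}
In particular $q_k\ge0$ and $t_k\ge0$ for all $k$.

Let $T=t_{N+1}$, so that $\norm{x_{N+1}}\ge\gamma_NT$. For $k>N-2H$,
Lemma~\ref{lmstep} gives $1/(\nu\gamma_{k-1})\ge\tau/2$, and hence
\begin{equation}\label{delta}
0\le\delta_k\le2/\tau,\qquad|\delta_{k+1}-\delta_k|\le2/\tau^2 .
\end{equation}
Thus $\prod_{k=N-2H+1}^N(1-\delta_k)\ge1-4H/\tau\ge1/2$. The second recursion in
\eqref{wt} then gives
\[
t_{k+1}\le2T\quad(N-2H<k\le N),\qquad\sum_{k=N-2H+1}^Nq_{k+1}\le2T .
\]
Choose $k^*\in\{N-H+1,\dots,N\}$ with $q_{k^*+1}\le2T/H$. Summing \eqref{cone}
over $N-2H<k\le k^*$, we obtain
\begin{equation}\label{l1}
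\sum_{k=N-2H+1}^{N-H}|p_{k+1}|\le\frac{2T}\varepsilon,\qquad
\sum_{k=N-2H+1}^{N-H}|e_k|\le\varepsilon\Big(4HT+\frac{2\tau^2T}H\Big)\le21\varepsilon\tau T .
\end{equation}

Now let $\chi_k=(D\psi)_k+\delta_{k+1}\psi_{k+1}$. We solve the first recursion in
\eqref{wt} for $\xi_k$ and sum by parts twice:
\[
\sum_k\psi_k\xi_k=\sum_k\chi_kw_{k+1}+\sum_k\psi_kp_{k+1}
=\sum_k\chi_ke_k+\sum_k\big(\psi_k+\mu(D\chi)_k\big)p_{k+1}.
\]
Only indices with $N-2H<k\le N-H$ contribute. By \eqref{delta},
$|\chi_k|\le A+2/\tau\le3A$. Also
\[
(D\chi)_k=(D^2\psi)_k+\delta_{k+1}(D\psi)_{k+1}+(\delta_{k+1}-\delta_{k+2})\psi_{k+2},
\]
so $|\psi_k+\mu(D\chi)_k|\le A'+\mu(2A/\tau+2/\tau^2)\le5A'$. With \eqref{l1},
\[
\Big|\sum_k\psi_k\xi_k\Big|\le\Big(63\varepsilon\tau A+\frac{10A'}\varepsilon\Big)T
=73\sqrt{\tau AA'}\;T. \qedhere
\]
\end{proof}

The problem \eqref{ex} does not depend on $\psi$ once $\mu$, $A$ and $A'$ are
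fixed. We may therefore choose $\psi$ after seeing the index sequence.

\subsection{Resonance with the epochs.}

\begin{theorem}\label{thmlow}
Under \eqref{range},
\[
\Err_{\rm iid}(\kappa)\gtrsim1,\qquad
\Err_r(\kappa)\gtrsim1+\min\{r,n,\kappa/n\},\qquad
\Err_{\rm cyc}(\kappa)\gtrsim n+\min\{\kappa,n^2\}.
\]
Each bound is attained by a problem \eqref{ex} with $B=I$.
\end{theorem}
\begin{proof}
We always take $\mu\le\kappa-1$, so the problem with $b=1$ is in
$\mathcal P(\kappa)$. The estimates themselves hold for every
$b\in[\varepsilon,1]$. By Lemma~\ref{lmwedge} and Jensen's inequality,
\begin{equation}\label{lb}
\frac{\nu}{\sigma^2\gamma_N}\E\norm{x_{N+1}}^2\gtrsim
\frac{\big(\E|\sum_k\psi_k\xi_k|\big)^2}{\sigma^2\tau^2AA'} .
\end{equation}
Let $m=\lfloor n/2\rfloor\ge n/3$. For the random rules we take
$\zeta_i=\sigma$ and $\zeta_{m+i}=-\sigma$ for $1\le i\le m$, with $\zeta_n=0$ if
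$n$ is odd.

\emph{Step 1: the term $1$.} Take $\mu=0$, $A=A'=2$ and
$\psi_k=\operatorname{sign}\xi_k$ on $J$. For both random rules each $i_k$ is
uniform, so $\E\sum_k\psi_k\xi_k\ge\frac23\sigma|J|$. By \eqref{lb},
$\Err_{\rm iid}(\kappa)\gtrsim1$ and $\Err_r(\kappa)\gtrsim1$. This settles $r=1$.
From now on $r\ge2$, and we put $r=\infty$ for the cyclic order.

\emph{Step 2: a test sequence.} The interval $J$ contains at least
$(\tau/8-3)/n-2\ge\tau/(10n)$ complete epochs. Let
\[
\ell=\min\{r,\lfloor\tau/(40n)\rfloor\}\ge2 .
\]
A \emph{block} is a set of $\ell$ consecutive epochs in $J$ that belong to one
group. The groups cut the epochs of $J$ into runs. Only the first and the last
run can be shorter than $\ell$, and disjoint blocks cover at least half of any
run of length at least $\ell$. We can therefore fix disjoint blocks that cover at
least $\tau/(40n)$ epochs.

Let $z\ne1$ be an $n$th root of unity, and put
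\[
\omega=|1-z|\le2,\qquad\eta=\frac\pi{\ell n},\qquad
\hat\zeta(\Pi)=\sum_{j=1}^nz^j\zeta_{\Pi(j)} .
\]
Suppose that a chosen block consists of the iterations $k_0+1,\dots,k_0+\ell n$
and uses $\Pi$. On $[k_0,k_0+\ell n]$ define
$G(t)=\vartheta\sin^2(\eta(t-k_0))$, where $|\vartheta|=1$ and
$\vartheta\hat\zeta(\Pi)=|\hat\zeta(\Pi)|$. Let $G=0$ outside these intervals, and set
$G_k=G(k)$ and $\psi_k=z^kG_k$. The function $G$ is continuously differentiable,
with $|G'|\le\eta$ and with $|G''|\le2\eta^2$ except at finitely many points.
Hence $|G_k|\le1$, $|(DG)_k|\le\eta$ and $|(D^2G)_k|\le2\eta^2$. Moreover,
\begin{equation}\label{Dpsi}
\begin{aligned}
(D\psi)_k&=z^k\big[(1-z)G_k+z(DG)_k\big],\\
(D^2\psi)_k&=z^k\big[(1-z)^2G_k+2z(1-z)(DG)_k+z^2(D^2G)_k\big].
\end{aligned}
\end{equation}
Since $\ell\ge2$, we have $\sum_{e=0}^{\ell-1}\sin^2(\eta(j+en))=\ell/2$ for every
$j$. Each block therefore contributes exactly $\frac\ell2|\hat\zeta(\Pi)|$ to
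$\sum_k\psi_k\xi_k$. It follows that
$\E|\sum_k\psi_k\xi_k|\ge\frac{\tau}{80n}\E|\hat\zeta(\Pi)|$. Whenever $\psi$
satisfies the hypotheses of Lemma~\ref{lmwedge}, \eqref{lb} gives
\begin{equation}\label{lb2}
\frac{\nu}{\sigma^2\gamma_N}\E\norm{x_{N+1}}^2\gtrsim
\frac{(\E|\hat\zeta(\Pi)|)^2}{n^2\sigma^2AA'} .
\end{equation}

\emph{Step 3: tuning.} Suppose that $\kappa\ge2$, and let
$\bar\mu=\min\{\kappa-1,1/\eta\}\ge1$. Consider
$\mu_j=1/(4\sin^2(\pi j/n))$ for $1\le j\le m$. These numbers decrease and satisfy
\[
\mu_1\ge\frac{n^2}{4\pi^2},\qquad\mu_{j+1}\ge\frac{\mu_j}4,\qquad\mu_m\le\frac13 .
\]
Take the least $j$ with $\mu_j\le\bar\mu$. Set $z=e^{2\pi\mathrm ij/n}$ and
$\mu=\mu_j=\omega^{-2}$. Since $\ell n\ge\min\{rn,\tau/80\}$ and $\kappa\le\tau$,
\begin{equation}\label{mu}
\mu\ge\min\{\mu_1,\bar\mu/4\}\gtrsim\min\{rn,n^2,\kappa\}.
\end{equation}
We have $(1-z)^2=-z\omega^2$, which gives the resonance identity
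\[
1+\mu(1-z)^2=1-z .
\]
Together with $\eta\le\omega^2$ and \eqref{Dpsi}, it yields
\[
|(D\psi)_k|\le\omega+\eta\le3\omega,\qquad
|\psi_k+\mu(D^2\psi)_k|\le\omega+\frac{2\eta}\omega+\frac{2\eta^2}{\omega^2}\le7\omega .
\]
As $\omega\ge\tau^{-1/2}$, we may take $A=A'=7\omega$. Then $AA'=49/\mu$ in
\eqref{lb2}.

\emph{Step 4: random permutations.} For uniform $\Pi$ write
\[
\hat\zeta(\Pi)=\sigma\sum_{i=1}^mX_i,\qquad
X_i=z^{\Pi^{-1}(i)}-z^{\Pi^{-1}(m+i)},\qquad Q=\sum_{i=1}^m|X_i|^2 .
\]
Exchanging the positions of $i$ and $m+i$ preserves the law of $\Pi$ and changes
the sign of $X_i$. So $\hat\zeta(\Pi)/\sigma$ has the law of $X=\sum_i\pm X_i$,
with independent uniform signs. Given $\Pi$, the second moment of $|X|$ is $Q$
and the fourth is at most $3Q^2$. H\"older's inequality gives
$\E(|X|\mid\Pi)\ge\sqrt{Q/3}$.

Since $\sum_{j=1}^nz^j=0$, we have $\E|X_i|^2=2+2/(n-1)$. Thus $\E Q\ge2m$, while
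$Q\le4m$. Hence $\E\sqrt Q\ge\E Q/\sqrt{4m}\ge\sqrt m$, and
$\E|\hat\zeta(\Pi)|\ge\sigma\sqrt n/3$. For $\kappa\ge2$, \eqref{lb2} and
\eqref{mu} give
\[
\Err_r(\kappa)\gtrsim\mu/n\gtrsim\min\{r,n,\kappa/n\}.
\]
For $\kappa<2$, Step 1 suffices.

\emph{Step 5: the cyclic order.} Given $z$, take $\zeta_j=\sigma\operatorname{Re}z^j$.
These numbers sum to zero, and
$|\hat\zeta(\mathrm{id})|\ge\sigma\sum_j(\operatorname{Re}z^j)^2\ge n\sigma/2$.
For $\kappa\ge2$, the choice of Step 3 gives
$\Err_{\rm cyc}(\kappa)\gtrsim\mu\gtrsim\min\{\kappa,n^2\}$.

For any $\kappa\ge1$ we may instead take $\mu=0$ and $z=e^{2\pi\mathrm i/n}$. Then
$|(D\psi)_k|\le\omega+\eta\le8/n$, so $A=8/n$ and $A'=4$ are admissible. Now
\eqref{lb2} gives $\Err_{\rm cyc}(\kappa)\gtrsim n$, which also covers $\kappa<2$.
\end{proof}

Combining Theorems~\ref{thmswap}, \ref{thmsum} and~\ref{thmlow} gives the main result.

\begin{theorem}\label{thmmain}
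Let Assumptions~\ref{as1} and~\ref{as2} and condition \eqref{range} hold. Then
$\Err_{\rm iid}(\kappa)\asymp1$, and the following statements hold.
\begin{enumerate}
\item If $\kappa\ge\min\{rn,n^2,\tau/3\}$, in particular if $\kappa=\tau$, then
\[
\Err_r(\kappa)\asymp\min\{r,\ n,\ \tau/n\}.
\]
\item For every $\kappa\in[1,\tau]$,
\[
\min\{n+\kappa,\ n^2\}\lesssim\Err_{\rm cyc}(\kappa)\lesssim\min\{nL/\nu+\kappa,\ n^2\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corhalf}
Let $400\le\tau\le N$, shuffle once, and start at the saddle point. The supremum
of $\E\norm{x_{N+1}-x^*}^2$ over $2\le n\le\tau/200$ and over $\mathcal P(\tau)$ is
of exact order
\[
\frac{\sigma^2}{\nu^2}\sqrt{\nu\gamma_N}
=\frac{\sigma^2\sqrt{\nu c}}{\nu^2}\,(N+s)^{-\alpha/2}.
\]
\end{corollary}
\begin{proof}
We have $\min\{n,\tau/n\}\le\sqrt\tau$, with equality up to a constant for
$n=\lfloor\sqrt\tau/10\rfloor$. Multiply by $\sigma^2\gamma_N/\nu=\sigma^2/(\nu^2\tau)$.
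\end{proof}

\begin{remark}
The loss is not part of the burn-in of \cite{ZZ}. For $\kappa\le\tau/3$, the
condition $\nu\gamma_k\le\lambda\rho_{\min}$ holds from $k=\lfloor N/2\rfloor$ on.
For $\kappa=n^2$, the factors $n$ (shuffling once) and $n^2$ (cyclic order) occur
at every sufficiently large horizon. With exact proximal steps and bounded
$L/\nu$, the factors are $\mathcal O(\sqrt n)$ and $\mathcal O(n)$ by
Theorem~\ref{thmsum}. The additional loss therefore comes from not solving the
subproblem.
\end{remark}

\begin{remark}
The small value of $\lambda$ in \eqref{ex} represents a small singular value of
$B$. Since $\mathcal C$ is a cone, replacing $(B,\lambda)$ by $(aB,\lambda/a^2)$
with $a>0$ leaves the primal iterates unchanged. Appending a decoupled
noise-free coordinate then gives $\lambda\rho_{\max}$ any prescribed value in
$[1/(1+\mu),1]$. So the examples also apply when $\lambda$ is set to, or near,
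$1/\rho_{\max}$.
\end{remark}

\subsection{Generalized lasso.}\label{seclasso}
For $\alpha=1$ the upper bounds need no rank condition, and the examples can be
written with an $\ell_1$ penalty.

\begin{theorem}\label{thmlasso}
Let Assumption~\ref{as2} hold with $\alpha=1$. Let $n\ge2$ and $N=nK\ge s$, where
$K\ge200\nu c$. Consider all problems that satisfy Assumption~\ref{as1}, with $B$
of any rank and $\lambda\rho_{\max}\le1$, started at $(x^*,v^*)$. Up to constants
that depend only on $\nu c$,
\[
\sup\E\norm{x_{N+1}-x^*}^2\asymp\frac{\sigma^2}{\nu^2}\cdot
\begin{cases}
1/(nK)&\text{for independent sampling,}\\
\min\{r,n,K\}/(nK)&\text{for reshuffling every $r$ epochs,}\\
1/(n+K)&\text{for shuffling once,}\\
n/(n+K)&\text{for the cyclic order.}
\end{cases}
\]
The lower bounds are attained by problems
\[
\min_{x\in\R^2}\ \frac1n\sum_{i=1}^n\frac\nu2\norm{x-a_i}^2+\Lambda\norm{Bx}_1
\]
with $\Lambda>0$ and an invertible $2\times2$ matrix $B$.
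\end{theorem}
\begin{proof}
Here $\tau=(N+s)/(\nu c)$ and $\nu c\ge2$. Hence $200n\le N/(\nu c)\le\tau\le N$,
and $\gamma_N\asymp1/(\nu N)$.

For the upper bounds take $\theta=1$, so that $S(1)=N$. Lemmas~\ref{lmenergy}
and~\ref{lmstab} then hold for any rank. So do \eqref{ubswap} and \eqref{ubh},
whose proofs use the rank only through these lemmas. Up to a constant,
$\E\norm{Y_{N+1}}^2/\sigma^2$ is therefore at most $N$ for independent sampling,
$N\min\{r,n,K\}$ for reshuffling, and $\min\{n^2N,N^2\}$ for the cyclic order.
Multiplying by $\gamma_N^2\sigma^2$ gives the upper bounds. The third line is the
case $r=\infty$ of the second.

For the lower bounds, follow the proof of Theorem~\ref{thmlow} with $\kappa=\tau$
and $b=\varepsilon$. This gives the required errors on problems \eqref{ex} in which
$\mathcal C=\{|y^{(1)}|\le y^{(2)}\}$. Let $O$ be the rotation that maps
$\mathcal C$ onto $\R_+^2$, and replace $(B,\mathcal C,v_k,y_k)$ by
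$(OB,\R_+^2,Ov_k,Oy_k)$. The relations \eqref{char} are preserved.

Choose $\Lambda>0$ with $\norm{v_k}_\infty\le2\Lambda$ for all $k\le N+1$ and all
of the finitely many index sequences. Let $\mathbf e=(1,1)$. Since $v_{k+1}$ is a
normal vector to $\R_+^2$ at $y_k$, we have
$v_{k+1}+\Lambda\mathbf e\in\partial(\Lambda\norm{\cdot}_1)(y_k)$. By
Lemma~\ref{lmchar}, $(x_k,v_k+\Lambda\mathbf e)$ is the run of SPDFP for
$f_1=\Lambda\norm{\cdot}_1$ and the losses $\phi_i(x)-\Lambda\ip{\mathbf e}{Bx}$,
started at the saddle point $(0,\Lambda\mathbf e)$. Up to additive constants,
these losses have the form $\frac\nu2\norm{x-a_i}^2$.
\end{proof}

\section{Conclusions.}
For smooth strongly convex losses with bounded gradient noise, and in the range
\eqref{range}, none of the epoch rules considered here improves the worst-case
rate of SPDFP. Reshuffling in every epoch preserves the rate. Using each
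permutation for $r$ epochs multiplies the worst-case error over
$\mathcal P(\tau)$ by $\min\{r,n,\tau/n\}$, up to constants. In cyclic order the
conditioning of $B$, which affects only the burn-in under independent sampling,
enters the leading term.

Three limitations should be kept in mind. First, the examples are tuned to $n$,
$r$, $N$ and $\lambda$, and the constants have not been optimized. For fixed $n$,
every rule still has error $\mathcal O(\gamma_N)$ on $\mathcal P(\kappa)$. Second,
we have not determined $\Err_r(\kappa)$ in general when $\kappa$ is much smaller
than $\min\{rn,n^2,\tau\}$. Third, the two bounds on $\Err_{\rm cyc}(\kappa)$ can
differ by the factor $L/\nu$ when $\kappa<nL/\nu$.

\section{Appendix.}

\subsection{Proof of Lemma~\ref{lmenergy}.}\label{apA}
Let $V_k=\norm{Y_k}^2+\norm{u_k}^2$. By \eqref{Gam},
$2\ip{g_k}{Y_{k+1}}\ge2\Gamma_k+\norm{u_{k+1}}^2-\norm{u_k}^2$. Expanding
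$\norm{Y_{k+1}+g_k}^2$ and using \eqref{rec}, we obtain
\begin{equation}\label{onestep}
V_{k+1}+2\Gamma_k+\norm{g_k}^2\le\norm{Y_k-d_k+\xi_k}^2+\norm{u_k}^2 .
\end{equation}
By Lemma~\ref{lmconv}, $\norm{Y_k-d_k}\le\norm{Y_k}$. Hence
$\sqrt{V_{k+1}}\le\sqrt{V_k}+\sigma$, and $\norm{Y_{N+1}}\le N\sigma$.

Next, \eqref{Del} gives
$\norm{\xi_k-d_k}^2\le3\sigma^2+\frac32\norm{d_k}^2\le3\sigma^2+\frac32\Delta_k$.
So \eqref{onestep} implies
\[
V_{k+1}-V_k+2\Gamma_k+\tfrac12\Delta_k+\norm{g_k}^2\le2\ip{\xi_k}{Y_k}+3\sigma^2 .
\]
Since $V_1=0$, we have $S(V_{k+1}-V_k)=V_{N+1}-(1-\theta)S(V_k)$. Therefore
\[
V_{N+1}+S\big(2\Gamma_k+\tfrac12\Delta_k+\norm{g_k}^2\big)
\le(1-\theta)S(V_k)+2\mathcal I+3\sigma^2S(1).
\]
So far the rank has not been used, and for $\theta=1$ the claim follows. For
$\theta=1-1/(8\tau)$, the bounds \eqref{Del}, \eqref{rank}, \eqref{shift} and
$\kappa\le\tau$ give
\[
(1-\theta)S(V_k)\le\tfrac14S(\Delta_k)+\tfrac14S(\norm{g_k}^2).
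\]
Thus $\frac14\Dis\le2\mathcal I+3\sigma^2S(1)$. \qed

\subsection{Proof of Lemma~\ref{lmstab}.}\label{apB}
Let a tilde denote the difference between the two runs. By \eqref{char} and the
monotonicity of $\partial f_1$,
\[
2\ip{\tilde g_k}{\tilde Y_{k+1}}\ge2\ip{\tilde u_{k+1}}{\tilde u_{k+1}-\tilde u_k}
\ge\norm{\tilde u_{k+1}}^2-\norm{\tilde u_k}^2 .
\]
The definition of $M$ gives
$\norm{\tilde u_{k+1}}^2+\norm{\tilde g_k}^2=\lambda^{-1}\norm{\tilde v_{k+1}}^2$. Hence
\[
W_{k+1}^2\le\norm{\tilde Y_{k+1}+\tilde g_k}^2+\norm{\tilde u_k}^2 .
\]
Here $\tilde Y_{k+1}+\tilde g_k=(x_{k+\frac12}-x'_{k+\frac12})/\gamma_k$. If
$i_k=i_k'$, this equals $\tilde Y_k-\tilde d_k$. By Lemmas~\ref{lmstep}
and~\ref{lmconv}, its norm is at most
$(1-\delta_k)\norm{\tilde Y_k}\le\theta\norm{\tilde Y_k}$. If $i_k\ne i_k'$, there is
an additional term $\nabla\phi_{i_k'}(x_k')-\nabla\phi_{i_k}(x_k')$, whose norm is
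at most $2\sigma$. Finally,
\[
\norm{\tilde u_k}^2\le(1-\lambda\rho_{\min})\,\lambda^{-1}\norm{\tilde v_k}^2
\le\theta^2\lambda^{-1}\norm{\tilde v_k}^2 .
\]
The last step uses $\lambda\rho_{\min}\ge1/\tau$ if $\theta<1$, and needs no
condition if $\theta=1$. The triangle inequality in $\R^2$ gives the claim. \qed

\end{document}
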